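\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\smallskip\noindent{\sc Step #1: }}

\begin{document}
\title{Existence of two-phase conductors of least ground state\\
in domains of arbitrary topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Two conducting materials are to be placed, in prescribed amounts, in a bounded Lipschitz domain so that the first Dirichlet eigenvalue is least. We ask when this can be done without homogenization, with no assumption on the topology of the domain. For every value of the contrast, we prove that the ball is the only domain in which a minimizer exists for all proportions. Spherical shells fail through a loss of symmetry, which occurs however small the contrast is. All other domains fail as soon as the amount of the better conductor is small. One proportion is not enough to characterize the ball: any smooth or convex domain has a minimizer, for some proportion, once a suitable arbitrarily small hole is drilled in it.

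\section{Introduction}

An optimal design problem may be solved by a true arrangement of the materials, or only by an infinitely fine mixture of them. We study this alternative for the ground state of a two-phase conductor. In this article a \emph{domain} is a bounded connected open subset of $\R^N$, $N\ge2$, with Lipschitz boundary. It is \emph{radial} if it is a ball or a shell bounded by two concentric spheres. We normalize the conductivities to $\alpha=1$ and $\beta=1+\eps$, where the contrast $\eps>0$ need not be small. For a measurable subset $B$ of a domain $\Omega$, let $\lambda(B)$ be the least eigenvalue of
\begin{equation}\label{evp}
-\dive\big((1+\eps\chi_B)\nabla u\big)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Given $0<m<|\Omega|$, the problem is to
\begin{equation}\label{P}
\text{minimize }\ \{\lambda(B)\ ;\ B\subset\Omega,\ |B|=m\}.
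\end{equation}
A solution of \eqref{P} will be called an \emph{optimal set}. No regularity is required of it.

Cox and Lipton \cite{CL} described the relaxation of \eqref{P} by the homogenization method of Murat and Tartar \cite{MT}. In a ball no relaxation is needed: Alvino, Lions and Trombetti \cite{ALT} proved that an optimal set exists for all $\eps$ and $m$ (see also \cite{CMS}). Its shape for small $\eps$ was studied in \cite{CLM,L}. Conca, Dambrine, Mahadevan and Quintero \cite{CDMQ} then considered general domains, where they expected \eqref{P} to be ill posed. They relaxed the second order expansion of $\lambda(B)$ in $\eps$, and they observed a mixed region in a perforated ellipse even for $\eps=10^{-6}$.

Proofs of non-existence go back to an idea of Murat and Tartar \cite{MT} for the torsion problem. The state is overdetermined on the interface between the materials, so that Serrin's theorem \cite{Se} can be applied. Casado-D\'iaz \cite{CD1,CD2} made this work for arbitrary measurable sets. He proved that if $\Omega$ is smooth and simply connected, \emph{with connected boundary}, then \eqref{P} has a solution only when $\Omega$ is a ball. Mazari, Nadin and Privat \cite{MNP} obtained a similar statement for smooth optimal sets of a weighted problem, again for a connected boundary. When $\Omega$ has holes, every interface may surround one of them and Serrin's theorem does not apply. To our knowledge, existence was undecided even in an annulus.

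Our purpose is to remove all topological assumptions. The main result, Theorem \ref{th:main}, is the converse of the theorem of Alvino, Lions and Trombetti:
\begin{quote}
\emph{For each $\eps>0$, problem \eqref{P} has a solution for every $m$ if and only if $\Omega$ is a ball.}
\end{quote}
We also show that ``every $m$'' cannot be replaced by ``some $m$''. Thus the statement of \cite{CD2} does not extend to domains with holes.

In Section 2 we describe the interfaces of an optimal set. In Section 3 we prove that a non-radial domain has no optimal set when $m<m_0(\Omega)$, whatever the contrast. The reason is that two interfaces would collapse onto a hypersurface of constant mean curvature. We also prove non-existence at small contrast for all but countably many $m$, which confirms the expectation of \cite{CDMQ}. In Section 4 we show that every shell, at every contrast, has an interval of volumes with no optimal set. The first order model of \cite{CLM} cannot detect this, since its minimizers are radial. Finally, Section 5 gives the existence results. A shell has a unique optimal set for small $m$, and also at small contrast away from one explicit volume. Every smooth or convex domain has one, for some $m$, after a small perforation. The hole is constructed in the Appendix.

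We write $\Ba_r$ for the ball of radius $r$ centered at $0$ and $\Sp$ for the unit sphere. The first Dirichlet eigenpair of $-\Delta$ is $(\lambda_0,u_0)$, with $u_0>0$ and $\|u_0\|_{L^2}=1$, and $\lambda^1$ is the second eigenvalue.

\section{Structure of the optimal sets}

\subsection{Relaxation and optimality conditions}

Let $d=1-1/\beta$ and $\U_m=\{\theta\in L^\infty(\Omega)\,;\,0\le\theta\le1,\ \int_\Omega\theta=m\}$. To a local proportion $\theta$ we associate the resistivity $\rho=\rho_\theta=1-d\theta\in[1/\beta,1]$ and the eigenvalue
\[
\lambda(\theta)=\min\Big\{\int_\Omega\rho^{-1}|\nabla v|^2\ ;\ v\in H^1_0(\Omega),\ \int_\Omega v^2=1\Big\},
\]
so that $\lambda(\chi_B)=\lambda(B)$. The positive minimizer $u$ is H\"older continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. Its \emph{flux} is $\sigma=\nabla u/\rho$, and $-\dive\sigma=\lambda u$ in $\Omega$. Both are extended by zero outside $\Omega$. We use the following classical result, obtained by laminating the materials orthogonally to $\nabla u$.

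\begin{theorem}[\cite{MT,CL}; see also \cite{CD1}]\label{th:relax}
The infimum in \eqref{P} equals $\min_{\theta\in\U_m}\lambda(\theta)$.
\end{theorem}

\begin{definition}
A proportion $\theta\in\U_m$ is \emph{stationary} if there is $\mu>0$ such that
\begin{equation}\label{stat}
\theta=1\ \text{ a.e. on }\{|\sigma|<\mu\},\qquad\theta=0\ \text{ a.e. on }\{|\sigma|>\mu\}.
\end{equation}
\end{definition}

A minimizer $\theta$ on $\U_m$ is stationary. Indeed, using $u$ as a test function for $\theta+t(\tilde\theta-\theta)$ gives $\int(\tilde\theta-\theta)|\sigma|^2\ge0$ for all $\tilde\theta\in\U_m$, which is \eqref{stat} with some $\mu\ge0$. If $\mu=0$, then $\theta\sigma=0$. Hence $\sigma=\nabla u$, $u=u_0$, and $\nabla u_0$ vanishes on a set of positive measure, contrary to analyticity. The same argument applies, in a shell, to a minimizer among radial proportions.

All our comparisons of designs rest on one identity.

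\begin{lemma}\label{lem:id}
Let $\theta\in\U_m$ be stationary, $\tilde\theta\in\U_m$, $\tilde\rho=\rho_{\tilde\theta}$ and $\eta=\tilde\rho-\rho$. For $\phi\in H^1_0(\Omega)$ and $v=u+\phi$,
\begin{equation}\label{id}
\int_\Omega\tilde\rho^{-1}|\nabla v|^2-\lambda(\theta)\int_\Omega v^2=E+I-\lambda(\theta)\int_\Omega\phi^2,
\end{equation}
where $E=\int_\Omega\tilde\rho^{-1}|\nabla\phi-\eta\sigma|^2$ and $I=\int_\Omega|\eta|\,\big||\sigma|^2-\mu^2\big|$.
\end{lemma}

\begin{proof}
Since $\nabla\phi-\eta\sigma=\nabla v-\tilde\rho\sigma$, we have
\[
\int\tilde\rho^{-1}|\nabla v|^2=E+2\int\sigma\cdot\nabla v-\int\tilde\rho|\sigma|^2=E+\lambda\int(2uv-u^2)-\int\eta|\sigma|^2 .
\]
Now $\int\eta=0$, and $\eta(|\sigma|^2-\mu^2)\le0$ by \eqref{stat}. Hence $-\int\eta|\sigma|^2=I$.
\end{proof}

\subsection{The flux and the interfaces}

In this subsection $B$ is an optimal set. By Theorem \ref{th:relax}, $\chi_B$ is stationary. The $H^1$ regularity of the flux and the vanishing of its curl are due to Casado-D\'iaz \cite{CD1,CD2}. We give a proof which needs no assumption on $\Omega$.

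\begin{lemma}\label{lem:flux}
There are $w,P\in H^1_{\rm loc}(\R^N)$ with $\sigma=\nabla w$ and $\lambda u\sigma=\nabla P$ in $\R^N$. Moreover
\begin{equation}\label{eqsigma}
-\Delta w=\lambda u,\qquad-\Delta\sigma=\lambda\rho\,\sigma\qquad\text{in }\Omega .
\end{equation}
In particular $\sigma\in C^{1,\gamma}_{\rm loc}(\Omega)$ for all $\gamma<1$, and the tensor
\begin{equation}\label{T}
T=\Big(\frac{|\sigma|^2+\mu^2}2-P\Big)\,{\rm Id}-\sigma\otimes\sigma
\end{equation}
is divergence free in $\Omega$.
\end{lemma}

\begin{proof}
We have $\nabla u=\sigma/\beta+d\chi_{\Omega\setminus B}\,\sigma$, with $|\sigma|\le\mu$ on $B$ and $|\sigma|\ge\mu$ off $B$. It follows that difference quotients satisfy $D_h\nabla u\cdot D_h\sigma\ge|D_h\sigma|^2/\beta$. Testing $-\dive D_h\sigma=\lambda D_hu$ with $\zeta^2D_hu$, for a cut-off $\zeta$, gives $\sigma\in H^1_{\rm loc}(\Omega)$.

Let $b=\sigma_ie_j-\sigma_je_i$. Then $\dive(\rho b)=0$, because $\rho\sigma$ is a gradient. If $\rho_\delta$ is a mollification of $\rho$, the commutator lemma \cite[Lemma II.1]{DL} gives $\dive(\rho_\delta b)\to0$ in $L^1_{\rm loc}$. Therefore
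\[
\dive\big(H(\rho)b\big)=\big(H(\rho)-\rho H'(\rho)\big)\dive b
\]
for every smooth $H$. For $H(t)=(t-1)(t-1/\beta)$ we have $H(\rho)=0$ and $H'(\rho)\ne0$. So $\dive b=0$, that is, $\sigma$ is curl free in $\Omega$.

If $g$ is smooth and vanishes near $0$, then $g(u)\sigma$ has compact support in $\Omega$. It is curl free in $\R^N$, since $\nabla u$ is parallel to $\sigma$. Letting $g(t)$ tend to $1$, and then to $\lambda t$, for $t>0$, we obtain $w$ and $P$. The equations \eqref{eqsigma} follow, and $W^{2,p}$ estimates give the regularity. Finally, $D\sigma$ is symmetric, so $\dive T=-\sigma\dive\sigma-\nabla P=0$.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $\Sigma$ be a sphere of center $x_0$ which either lies in $\Omega$ or is a component of $\partial\Omega$ up to which $\sigma$ is $C^1$. If $\sigma=c\,(x-x_0)$ on $\Sigma$ for some $c\in\R$, then $\Omega$ and $B$ are invariant under rotations about $x_0$. The same holds when $B=\emptyset$ and $\sigma=\nabla u_0$.
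\end{lemma}

\begin{proof}
Take $x_0=0$. For a skew-symmetric matrix $A$, the function $\zeta=Ax\cdot\sigma$ solves $-\Delta\zeta=\lambda\rho\zeta$, because $D\sigma$ is symmetric. On $\Sigma$ the vector $Ax$ is tangent, so $\zeta=0$ and $\nabla\zeta=-A\sigma+D\sigma\,Ax=0$ there. Near $\Sigma$ we may thus replace $\zeta$ by zero on one side and still have a solution. By unique continuation for bounded potentials, $\zeta=0$ in $\Omega$. Hence $w$ and $u$ are radial in $\R^N$. So are $\Omega=\{u>0\}$ and $\rho=|\nabla u|/|\sigma|$, where $\sigma\neq0$ a.e.\ in $\Omega$ because $\dive\sigma<0$.
\end{proof}

Let $\Gamma$ be the set of points of $\Omega$ all of whose neighborhoods meet both $B$ and $\Omega\setminus B$ in positive measure. It is nonempty and closed in $\Omega$. We have $|\sigma|=\mu$ on $\Gamma$, and $\rho$ is constant on each component of $\Omega\setminus\Gamma$.

Near a point where $\sigma\ne0$ we may take $w$ as a coordinate. The relation $\nabla u=\rho\nabla w$ then shows that
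\begin{equation}\label{local}
u\text{ is a strictly increasing function of }w,\quad\text{and }\rho\text{ is a function of }w .
\end{equation}
So $\Gamma$ is locally a union of level surfaces of $w$, and for $c>0$ the compact set $\Gamma\cap\{u=c\}$ is a $C^2$ hypersurface without boundary. We call its connected components \emph{interfaces}. They form a partition of $\Gamma$. On each of them $u$, $w$ and $P$ are constant, and $\sigma/\mu$ is a unit normal. For either unit normal $\mathbf n$,
\begin{equation}\label{Tn}
T\mathbf n=-P\,\mathbf n .
\end{equation}

We shall use two rigidity theorems. By Alexandrov \cite{A}, a compact connected embedded $C^2$ hypersurface of constant mean curvature is a sphere. By Serrin \cite{Se}, a bounded $C^2$ domain $\omega$ is a ball if some positive $v\in C^2(\overline\omega)$ solves $\Delta v+F(v)=0$, with $F\in C^1$, and has $v=0$ and $\partial_{\mathbf n}v$ constant on $\partial\omega$. Part (ii) below is the argument of \cite{MT,CD2}.

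\begin{proposition}\label{prop:int}
{\rm(i)} If infinitely many interfaces meet a compact subset of $\Omega$, then one of them is a sphere, and $\Omega$ is radial.

{\rm(ii)} If the open set enclosed by some interface is contained in $\Omega$, then $\Omega$ is a ball.
\end{proposition}

\begin{proof}
(i) Points of distinct interfaces accumulate at a point of the compact set, which lies on an interface $L$. A neighborhood of $L$ is foliated by compact connected level surfaces of $w$, and $|\nabla w|=\mu$ on a sequence of them tending to $L$. Hence $\partial^2_{\mathbf{nn}}w=0$ on $L$. Since $\Delta w=-\lambda u$ is constant on $L$, so is the mean curvature. Thus $L$ is a sphere and Lemma \ref{lem:sym} applies.

(ii) Let $\omega\subset\Omega$ be the enclosed set. We claim that some interface in $\overline\omega$ is a sphere. By (i) we may assume that $\overline\omega$ contains finitely many interfaces. Choose one which encloses a set $\omega'$ of least volume, and let $c$ be the value of $u$ on it. In $\omega'$ the resistivity is constant and $u>c$, since $u$ is superharmonic. Serrin's theorem applied to $u-c$ proves the claim. By Lemma \ref{lem:sym}, $\Omega$ is invariant under rotations about one of its points, so it is a ball.
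\end{proof}

\section{Non-existence of optimal sets in non-radial domains}

The results of this section are the following.

\begin{theorem}\label{th:smallm}
If $\Omega$ is not radial, there is $m_0>0$, depending only on $\Omega$, such that \eqref{P} has no solution for any $m<m_0$ and any $\eps>0$.
\end{theorem}

\begin{theorem}\label{th:smalleps}
If $\Omega$ is not radial, then for every $m\in(0,|\Omega|)$ outside an at most countable set there is $\eps_0>0$ such that \eqref{P} has no solution for $\eps<\eps_0$.
\end{theorem}

The functions $u_0$ and $|\nabla u_0|^2$ are analytic and non-constant, so their level sets are negligible. For $0\le m<|\Omega|$, let $\mu(m)\ge0$ be the unique number such that $|\{|\nabla u_0|<\mu(m)\}|=m$.

\begin{lemma}\label{lem:conv}
Let $B_n$ be optimal for $(\eps_n,m_n)$, with $m_n\to m<|\Omega|$. Assume that $m=0$ or that $\eps_n\to0$. Then $\lambda_n\to\lambda_0$, $\mu_n\to\mu(m)$, $\sigma_n\to\nabla u_0$ in $C^1_{\rm loc}(\Omega)$, and $u_n\to u_0$ locally uniformly.
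\end{lemma}

\begin{proof}
We always have $\lambda_0\le\lambda_n\le(1+\eps_n)\lambda_0$. If $m=0$, we compare with the set $\{u_0>t_n\}$ of volume $m_n$ and the test function $\min(u_0,t_n)$, and get $\lambda_n\le\lambda_0+o(1)$ whatever $\eps_n$ is. In both cases $\int|\nabla u_n|^2\le\lambda_n\to\lambda_0$, so $u_n\to u_0$ in $H^1_0$.

Next, $\mu_n^2(|\Omega|-m_n)\le\int_{\Omega\setminus B_n}|\sigma_n|^2\le\lambda_n$, so $\mu_n$ is bounded. Hence $\sigma_n-\nabla u_n=d_n\chi_{B_n}\sigma_n\to0$ in $L^2$. Since $0<\rho_n\le1$, \eqref{eqsigma} bounds $\sigma_n$ in $C^{1,\gamma}_{\rm loc}$. This gives the convergence of $\sigma_n$, and that of $\lambda_nu_n=-\dive\sigma_n$. The limit of $\mu_n$ is identified from the inclusions $\{|\sigma_n|<\mu_n\}\subset B_n\subset\{|\sigma_n|\le\mu_n\}$.
\end{proof}

\subsection{Small amounts of the better conductor}

\begin{proof}[Proof of Theorem \ref{th:smallm}]
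Suppose that $\Omega$ is not radial and has optimal sets $B_n$ with $m_n\to0$. Then $\mu_n\to0$. Below, $n$ is large and all $o(\cdot)$ terms are uniform in space.

\step1 We study the compact set $M=\{u_0=\max u_0\}$. At a point of $M$ we have $\Delta u_0\neq0$, so $\partial^2_{ii}u_0\ne0$ for some $i$. Near this point $M$ lies in the connected analytic hypersurface $\{\partial_iu_0=0\}$. By analyticity, it either fills this hypersurface or is $\mathcal H^{N-1}$-negligible in it. Both alternatives are open conditions on the point. So there are two cases:
\begin{itemize}
\item[(a)] $\mathcal H^{N-1}(M)=0$, and we put $\Sigma=M$;
\item[(b)] some compact connected analytic hypersurface $\Sigma$ is open and closed in $M$.
\end{itemize}
By the \L ojasiewicz gradient inequality, the critical points of $u_0$ close to $M$ belong to $M$. We can therefore fix a small open neighborhood $V\Subset\Omega$ of $\Sigma$, tubular in case (b), such that $\nabla u_0\ne0$ on $\overline V\setminus\Sigma$. By Lemma \ref{lem:conv},
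\begin{equation}\label{near}
\text{a connected subset of $\{|\sigma_n|\le\mu_n\}$ which meets $\overline V$ lies within $o(1)$ of $\Sigma$.}
\end{equation}
The maximum of $u_n$ on $\overline V$ is attained at some $x_n\in V$, and $\sigma_n(x_n)=0$ by \eqref{local}. Let $G_n$ be the component of $\Omega\setminus\Gamma_n$ containing $x_n$. It is filled with the better conductor, so $|\sigma_n|\le\mu_n$ in $G_n$. Thus \eqref{near} applies to $G_n$ and to every interface meeting $\overline V$. There is at least one such interface, since $\partial G_n\subset\Gamma_n$. There are finitely many by Proposition \ref{prop:int}(i).

\step2 We exclude case (a). In that case $\R^N\setminus M$ is connected. Take $R$ with $\overline\Omega\subset\Ba_R$, and a compact connected set $K\subset\R^N\setminus M$ containing $\overline{\Ba_R}\setminus\Omega$. An interface close to $M$ does not meet $K$, so $K$ lies outside it. This interface then encloses a subset of $\Omega$, contrary to Proposition \ref{prop:int}(ii).

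\step3 We show that $G_n$ is a thin layer. Write the points of $V$ as $y+t\nu(y)$, with $y\in\Sigma$, and extend the unit normal $\nu$ independently of $t$. Put $\kappa=\lambda_0\max u_0$. On $\Sigma$ we have $D^2u_0=-\kappa\,\nu\otimes\nu$. Hence, within $o(1)$ of $\Sigma$,
\begin{equation}\label{hess}
D\sigma_n=-\kappa\,\nu\otimes\nu+o(1).
\end{equation}
Let $L$ be an interface meeting $\overline V$, and let $\mathbf n=\sigma_n/\mu_n$. As $|\sigma_n|$ is constant on $L$, the vector $D\sigma_n\mathbf n=\nabla|\sigma_n|$ is parallel to $\mathbf n$. By \eqref{hess}, the function $c=\mathbf n\cdot\nu$ satisfies $c^2(1-c^2)=o(1)$ on $L$. We have $c=\pm1$ where $t$ is largest on $L$, and $L$ is connected. So $\mathbf n=\pm\nu+o(1)$ on $L$, with a fixed sign.

The projection $L\to\Sigma$ is therefore a covering. The highest point of each fibre defines a continuous section, so $L$ is a graph over $\Sigma$, which tends to $\Sigma$ in $C^1$. The finitely many graphs obtained in this way are disjoint, and $G_n\Subset V$. Hence $G_n=\{t_-(y)<t<t_+(y)\}$ is the region between two consecutive interfaces $L_-$ and $L_+$.

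By \eqref{hess}, $\partial_t\sigma_n=-\kappa\nu+o(1)$ in $G_n$. The normal segment through $x_n$ fixes the signs: $\sigma_n=\mp\mu_n\nu+o(\mu_n)$ on $L_\pm$. Integrating along each normal segment, we find
\begin{equation}\label{profile}
t_+-t_-=\frac{2\mu_n}\kappa+o(\mu_n),\qquad\sigma_n=s\,\nu+o(\mu_n)\ \text{ in }G_n,\qquad s:=\mu_n-\kappa(t-t_-).
\end{equation}

\step4 We write the balance of forces on the layer. Normalize $P_n=0$ on $L_-$, and let $p_n$ be its constant value on $L_+$. Since $\partial_tP_n=\lambda_nu_n\,\sigma_n\cdot\nu=\kappa s+o(\mu_n)$, we have $P_n=(\mu_n^2-s^2)/2+o(\mu_n^2)$ in $G_n$. So the tensor \eqref{T} is
\[
T_n=s^2({\rm Id}-\nu\otimes\nu)+o(\mu_n^2).
\]
For a smooth vector field $X$, the relations $\dive T_n=0$ and \eqref{Tn} give
\[
\int_{G_n}T_n:DX=-p_n\int_{L_+}X\cdot\mathbf n,
\]
where $\mathbf n$ now points out of $G_n$. By \eqref{profile}, $\int_{t_-}^{t_+}s^2\,dt=2\mu_n^3/(3\kappa)+o(\mu_n^3)$. Therefore
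\[
\int_\Sigma\dive_\Sigma X+o(1)=-\frac{3\kappa p_n}{2\mu_n^3}\Big(\int_\Sigma X\cdot\nu+o(1)\Big).
\]
The choice $X=\nu$ shows that the factor in front of the bracket has a finite limit $H$. Then $\int_\Sigma\dive_\Sigma X=H\int_\Sigma X\cdot\nu$ for all $X$. So $\Sigma$ has constant mean curvature, and it is a sphere. As $\nabla u_0=0$ on $\Sigma$, Lemma \ref{lem:sym} shows that $\Omega$ is radial, a contradiction.
\end{proof}

\subsection{Small contrast}

\begin{proof}[Proof of Theorem \ref{th:smalleps}]
The analytic form $\Theta=du_0\wedge d|\nabla u_0|^2$ does not vanish identically. Otherwise $|\nabla u_0|$ would be a function of $u_0$ near a component $L$ of a regular level set $\{u_0=c\}$, $c>0$. Then $|\nabla u_0|$, $\partial^2_{\mathbf{nn}}u_0$ and $\Delta u_0$ would be constant on $L$. So $L$ would be a sphere, and $\Omega$ would be radial by Lemma \ref{lem:sym}. Consequently $\{\Theta=0\}$ has $\sigma$-finite $\mathcal H^{N-1}$ measure.

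Suppose that the volume $m$ admits optimal sets for a sequence $\eps_n\to0$, and put $\mu=\mu(m)>0$. Fix a path in $\Omega$ from a point where $|\nabla u_0|<\mu$ to a point where $|\nabla u_0|>\mu$. By Lemma \ref{lem:conv}, it meets $\Gamma_n$ at a point $x_n$. Along a subsequence $x_n\to x$, with $|\nabla u_0(x)|=\mu$. Near $x$, the level surface of $w_n$ through $x_n$ converges to that of $u_0$ through $x$. Hence $|\nabla u_0|=\mu$ on a piece of a level surface of $u_0$, and
\[
\mathcal H^{N-1}\big(\{\Theta=0\}\cap\{|\nabla u_0|=\mu(m)\}\big)>0 .
\]
These sets are disjoint for distinct $m$, so this happens for at most countably many $m$.
\end{proof}

\section{Minimization of $\lambda(B)$ in a spherical shell}

It remains to decide whether a shell behaves like a ball. It never does.

\begin{theorem}\label{th:shell}
Let $\Omega=\{R_1<|x|<R_2\}$, with $R_1>0$, and let $\eps>0$.

{\rm(i)} Every optimal set is radial.

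{\rm(ii)} There are $0<m'<m_c<|\Omega|$ such that, for $m'<m<m_c$, no minimizer of $\lambda$ on $\U_m$ is radial. For these volumes \eqref{P} has no solution.
\end{theorem}

Together with Theorem \ref{th:smallm}, and with the existence theorem of \cite{ALT} for the ball, this proves our main result.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected Lipschitz open set and let $\eps>0$. Problem \eqref{P} has a solution for every $m\in(0,|\Omega|)$ if and only if $\Omega$ is a ball. In every other domain there is an interval of volumes for which it has no solution.
\end{theorem}

The mechanism in (ii) is that a thin layer of the poorer conductor gains by being thickened on one side. Instabilities of this kind are known in optimal insulation, where the layer lies on the boundary of a ball \cite{BBN,CV}. Loss of symmetry in thin annuli is also known for composite membranes \cite{CGIKO}. Here the main point is to show that a thin layer must appear, whatever the radii and the contrast.

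\subsection{Symmetry of the optimal sets}

\begin{proof}[Proof of Theorem \ref{th:shell}(i)]
Let $S$ be the outer sphere. The function $w$ of Lemma \ref{lem:flux} is constant on each boundary sphere, and $\Delta w$ is H\"older continuous. So $\sigma\in C^1(\overline\Omega)$ and $\sigma$ is normal on $S$. By Lemma \ref{lem:sym} it is enough to prove that $|\sigma|$ is constant on $S$. By Proposition \ref{prop:int}(ii), every interface encloses the hole.

Suppose first that $\Gamma$ has points tending to $S$. The interfaces through these points are connected, and the values of $u$ on them tend to zero. So they tend uniformly to $S$. Each of them meets every ray from the origin, whence $|\sigma|=\mu$ on $S$.

Otherwise $\rho$ is constant in a collar $C=\{R_2-\delta<|x|<R_2\}$. We integrate $\dive T=0$ between an interface and $S$. The function $P$ is constant on both surfaces, and $T\mathbf n=(\mu^2/2-P-|\sigma|^2/2)\mathbf n$ on $S$. With \eqref{Tn}, this gives
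\begin{equation}\label{poho}
\int_S|\sigma|^2\,x=0 .
\end{equation}
We now use polarization (see \cite{BS}). Fix $e\in\Sp$ and let $x'$ be the reflection of $x$ in $e^\perp$. Set $\pi(x)=x'$ if $(u(x)-u(x'))\,x\cdot e<0$, and $\pi(x)=x$ otherwise. Then $\pi$ is a measure preserving involution of $\Omega$, $u\circ\pi\in H^1_0(\Omega)$, and $|\nabla(u\circ\pi)|=|\nabla u|\circ\pi$ a.e. The Rayleigh quotient of $u\circ\pi$ for the set $\pi(B)$ is thus the infimum in \eqref{P}. So $u\circ\pi$ is the first eigenfunction for $\pi(B)$.

The conductivity of this new design is constant in $C$. Hence $u\circ\pi$ is analytic in $C$, and it coincides throughout $C$ with $u$ or with its reflection. In both cases $(u(x)-u(x'))\,x\cdot e$ has one sign in $C$. Consequently $(|\sigma(x)|^2-|\sigma(x')|^2)\,x\cdot e$ has one sign on $S$. Its integral is zero by \eqref{poho}, so it vanishes. Thus $|\sigma|$ is invariant on $S$ under all reflections, and it is constant.
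\end{proof}

\subsection{The best radial design}

For a radial proportion $\theta$, write $\sigma=s(r)\,x/r$. Then
\begin{equation}\label{ode}
u'=\rho s,\qquad s'=-\frac{N-1}r\,s-\lambda u,\qquad s''+\frac{N-1}r\,s'+\Big(\lambda\rho-\frac{N-1}{r^2}\Big)s=0 .
\end{equation}
Since $r^{N-1}s$ is strictly decreasing, $s$ has exactly one zero $r_0\in(R_1,R_2)$. We have $s'<0$ on $[R_1,r_0]$, $s<0$ on $(r_0,R_2]$, and $s'(R_2)>0$. At a critical point $r>r_0$ of $s$ near which $\rho$ is constant, \eqref{ode} gives
\begin{equation}\label{crit}
s''=\Big(\lambda\rho-\frac{N-1}{r^2}\Big)|s|,\qquad\text{and if }s''=0\text{ then }s'''=\frac{2(N-1)}{r^3}|s|>0 .
\end{equation}

The system \eqref{ode} also provides compactness. Let radial resistivities $\rho_n$ converge weakly-$*$ to $\rho$, with $\inf\rho>0$ and $\lambda_n$ bounded. Then $\lambda_n\to\lambda$, $u_n\to u$ uniformly, and $s_n\to s$ in $C^1([R_1,R_2])$. Indeed, every limit point is a nonnegative normalized solution of the limit system, hence its first eigenfunction. So $\lambda$ has a minimizer among the radial elements of $\U_m$. We call it a \emph{radial minimizer}; it is stationary. For fixed $\eps$, weak-$*$ limits of radial minimizers with $m_n\to m$ are radial minimizers, because any competitor of mass $m$ is a uniform limit of competitors of mass $m_n$.

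A radial minimizer is called a \emph{coating} if $\theta=1$ a.e.\ on $(r_0,R_2)$. By \eqref{stat}, the poorer conductor then fills a layer $R_1<r<r_1$, with $r_1<r_0$ and $s(r_1)=\mu$, and $s\ge-\mu$ everywhere. The next lemma prevents the radial minimizer from jumping when $m$ varies.

\begin{lemma}\label{lem:coat}
A coating is the only radial minimizer of its mass.
\end{lemma}

\begin{proof}
Let $\theta$ be a coating and $\tilde\theta\ne\theta$ a radial minimizer of the same mass. They have the same eigenvalue $\lambda$. We multiply the eigenfunctions by constants so that $\mu=\tilde\mu=1$.

In $(R_1,\tilde r_0)$, the poorer conductor of $\tilde\theta$ fills an interval $(R_1,\tilde r_1)$, possibly empty. The mass constraint forces $\tilde r_1<r_1$. Let $(\tilde r_1,b)$ be the maximal interval on which $\tilde\theta=1$ a.e. Then $\tilde r_0<b$ by \eqref{stat}, $b<R_2$ by the mass constraint, and $\tilde s(b)=-1$.

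The Wronskian $W=r^{N-1}(u\tilde s-\tilde us)$ vanishes at $R_1$ and satisfies $W'=r^{N-1}(\rho-\tilde\rho)s\tilde s$. On $(R_1,\min(r_0,\tilde r_0))$ this derivative is nonnegative and not identically zero. So $W>0$ at $\min(r_0,\tilde r_0)$, which implies $r_0<\tilde r_0$.

The difference $z=\tilde s-s$ therefore satisfies
\[
z(r_1)=\tilde s(r_1)-1<0,\qquad z(r_0)=\tilde s(r_0)>0,\qquad z(b)=-1-s(b)\le0 .
\]
So $z$ has two zeros in $(r_1,b]$. On this interval $\rho=\tilde\rho=1/\beta$, and
\[
z''+\frac{N-1}rz'+\Big(\frac\lambda\beta-\frac{N-1}{r^2}\Big)z=0,\qquad u''+\frac{N-1}ru'+\frac\lambda\beta u=0 .
\]
By Sturm's comparison theorem, $u$ vanishes between these zeros. This is impossible.
\end{proof}

\begin{lemma}\label{lem:mc}
The set of masses $m\in(0,|\Omega|)$ for which there is a coating has a least element $m_c$.
\end{lemma}

\begin{proof}
Take radial minimizers with $m_n\to|\Omega|$. In the limit $\rho=1/\beta$ and
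\[
(s^2/\beta+\lambda u^2)'=-\frac{2(N-1)}{\beta r}\,s^2,
\]
so $\max_{[r_0,R_2]}|s|<s(R_1)$. The measure of $\{|s_n|>\mu_n\}$ tends to zero, whence $\liminf\mu_n\ge s(R_1)$. By \eqref{stat}, $\theta_n$ is a coating for large $n$. So our set is nonempty.

If $m_n\to0$, the zero of $s_n$ tends to the zero of $u_0'$, which is less than $R_2$. Then $\theta_n$ has too little mass to be a coating for large $n$. Finally, a limit of coatings whose mass lies in $(0,|\Omega|)$ is a coating.
\end{proof}

\subsection{Loss of symmetry}

\begin{proof}[Proof of Theorem \ref{th:shell}(ii)]
Let $\theta_n$ be radial minimizers with $m_n<m_c$ and $m_n\to m_c$. By part (i) and Theorem \ref{th:relax}, it suffices to show that along a subsequence $\theta_n$ does not minimize $\lambda$ on $\U_{m_n}$.

\step1 A thin layer appears. By Lemma \ref{lem:coat}, $\theta_n$ converges weakly-$*$ to the coating $\theta$ of mass $m_c$. Every limit point of $\mu_n$ satisfies \eqref{stat} for $\theta$, so $\mu_n\to\mu=s(r_1)$. Since $\theta_n$ is not a coating, the support of $1-\theta_n$ contains a radius at which $s_n\le-\mu_n$. Along a subsequence these radii tend to some $r_*$ with $s(r_*)=-\mu=\min s$. We have $r_0<r_*<R_2$, because $s'(R_2)>0$. By \eqref{crit}, $s''(r_*)>0$.

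Fix a compact interval $J\subset(r_0,R_2)$ around $r_*$ on which $s''>0$. As $\rho_n\ge1/\beta$ and $s_n<0$ on $J$, \eqref{ode} gives $s_n''\ge s''-o(1)>0$ there. So $\{s_n\le-\mu_n\}\cap J$ is an interval $[a_n,b_n]$ which shrinks to $r_*$. We have $\theta_n=0$ on $(a_n,b_n)$ and $\theta_n=1$ on $J\setminus[a_n,b_n]$, and $a_n<b_n$ by the choice of $r_*$. Moreover $s_n'(b_n)\to0$.

\step2 We move the outer face of this layer. Fix $n$ and write $x=ry$, $y\in\Sp$. For small $t$, put
\[
b^t(y)=(b_n^N+Nb_n^{N-1}t\,y_1)^{1/N}=b_n+ty_1+O(t^2),
\]
and replace the layer $\{a_n<r<b_n\}$ by $\{a_n<r<b^t(y)\}$. The mass is unchanged, and $\eta=d(\chi_{\{r<b^t\}}-\chi_{\{r<b_n\}})$. Let $h(r)$ be Lipschitz, with $h(R_1)=0$ and $h(R_2)=-1$. Define
\[
j_t(y)=d\int_{b_n}^{b^t(y)}s_n\,dr,\qquad\phi(ry)=\int_{R_1}^r\eta(r'y)s_n(r')\,dr'+j_t(y)h(r).
\]
Then $j_t=-d\mu_nty_1+o(t)$ in $C^1(\Sp)$. The function $\phi$ is Lipschitz and vanishes on $\partial\Omega$, and
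\[
\nabla\phi-\eta\sigma_n=j_t\,h'\,y+\frac1r\big(h+\chi_{\{r>b^t\}}\big)\nabla_\Sp\,j_t .
\]
Also $\phi=O(t)$, and $\phi=j_t(h+\chi_{\{r>b_n\}})$ outside a set of measure $O(t)$. Finally, $|s_n^2-\mu_n^2|=(2\mu_n|s_n'(b_n)|+o(1))|r-b_n|$ near $b_n$, and $\int_\Sp|\nabla_\Sp y_1|^2=(N-1)\int_\Sp y_1^2$. Hence the right-hand side of \eqref{id} equals
\[
t^2d^2\mu_n^2\Big(\int_\Sp y_1^2\Big)\,Q_n(h)+o(t^2),
\]
where
\[
Q_n(h)=\int_{R_1}^{R_2}\Big[\frac{h'^2}{\rho_n}+\Big(\frac{N-1}{\rho_nr^2}-\lambda_n\Big)\big(h+\chi_{\{r>b_n\}}\big)^2\Big]r^{N-1}dr+\frac{b_n^{N-1}|s_n'(b_n)|}{d\mu_n}.
\]
If $Q_n(h)<0$ for some $h$, then $\theta_n$ is not a minimizer on $\U_{m_n}$.

\step3 We choose $h$. Take $h=0$ on $[R_1,r_1]$ and $h=-1$ on $[r_*,R_2]$. Since $\theta$ is a characteristic function, $\theta_n\to\theta$ in $L^1$. By Step 1,
\[
Q_n(h)\longrightarrow Q(h)=\int_{r_1}^{r_*}\Big[\beta h'^2+\Big(\frac{\beta(N-1)}{r^2}-\lambda\Big)h^2\Big]r^{N-1}dr .
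\]
Let $h_0=0$ on $[r_1,r_0]$ and $h_0=s/\mu$ on $[r_0,r_*]$. This function is admissible. We integrate by parts, using \eqref{ode} and $s(r_0)=s'(r_*)=0$. For $\zeta\in C_c^\infty(r_1,r_*)$ with $\zeta(r_0)=1$, we obtain
\[
Q(h_0+\tau\zeta)=-2\tau\beta\,r_0^{N-1}\,\frac{s'(r_0)}\mu+\tau^2Q(\zeta).
\]
As $s'(r_0)=-\lambda u(r_0)<0$, this is negative for small $\tau<0$. With this choice of $h$, $Q_n(h)<0$ for large $n$.
\end{proof}

\section{Existence of optimal sets in domains with holes}

We now show that the restrictions on $m$ in the previous sections cannot be removed. In a shell, let $r_0$ be the radius at which $u_0$ is largest, and put
\[
\mu_*=\max_{[r_0,R_2]}|u_0'|,\qquad m_*=|\{|\nabla u_0|<\mu_*\}| .
\]

\begin{theorem}\label{th:exshell}
Let $\Omega$ be a shell. There is $m_0>0$ such that \eqref{P} has a unique solution for all $m<m_0$ and all $\eps>0$. Moreover, for each $\delta>0$ there is $\eps_0>0$ such that \eqref{P} has a unique solution when $\eps<\eps_0$ and $|m-m_*|\ge\delta$.
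\end{theorem}

Thus, for small $m$, an optimal set exists exactly when $\Omega$ is radial. Also, the volumes for which a shell has no optimal set concentrate at $m_*$ as $\eps\to0$.

\begin{theorem}\label{th:hole}
Let $D$ be a domain satisfying a uniform exterior ball condition, for instance a convex or a $C^{1,1}$ domain, and let $\eps>0$. There are compact sets $K\subset D$ of arbitrarily small diameter, each bounded by an analytic hypersurface diffeomorphic to a sphere, such that \eqref{P} has a unique solution in $\Omega=D\setminus K$ for some $m\in(0,|\Omega|)$.
\end{theorem}

\subsection{A sufficient condition for global optimality}

\begin{proposition}\label{prop:suff}
Let $D$ be a domain and let $D'\Subset D$ be open; if $D$ is smooth, $D'=D$ is also allowed. Let $\theta_n$ be stationary in domains $\Omega_n\subset D$, for parameters $(\eps_n,m_n)$. Assume that there are constants $\bar\rho,C>0$ such that
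\begin{itemize}
\item[\rm(a)] $\sup_{\theta\in\U_{m_n}}\|\rho_\theta-\bar\rho\|_{L^1(\Omega_n)}\to0$ and $\bar\rho\lambda_n\to\lambda_0(D)$.
\end{itemize}
Assume also that for each $n$ there are at most three shells $Z=\{a<|x-p|<a+\ell_n\}\subset D'$, with $\ell_n\le Ca$ and $d_n\ell_n\to0$, such that
\begin{itemize}
\item[\rm(b)] $|\sigma_n|^2\le C\,\big||\sigma_n|^2-\mu_n^2\big|$ outside these shells;
\item[\rm(c)] each ray from $p$ meets $Z\cap\Omega_n$ in the union of at most two intervals, on each of which $|\sigma_n|$ is Lipschitz and monotone, with $|\partial_r|\sigma_n||\ge(C\ell_n)^{-1}\sup_{Z\cap\Omega_n}|\sigma_n|$.
\end{itemize}
Then, for large $n$, $\theta_n$ is a characteristic function and is the only minimizer of $\lambda$ on $\U_{m_n}$.
\end{proposition}

\begin{proof}
We drop the index $n$ and put $h=|\sigma|^2-\mu^2$. By (b) and (c), $h\ne0$ a.e., so $\theta$ is a characteristic function.

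Let $\tilde\theta\in\U_m$, and let $u_0$ be the first eigenfunction of $D$. Scale the positive eigenfunction $v$ of $\tilde\theta$ so that $\phi=v-u$ is orthogonal to $u_0$ in $L^2(D)$. Let $\psi\in H^1_0(D)$ solve $-\Delta\psi=\phi$, and put $F=\nabla\psi$. With $\|\cdot\|$ the norm of $L^2(D)$,
\begin{equation}\label{split}
\|\phi\|^2=\int_\Omega(\nabla\phi-\eta\sigma)\cdot F+\int_\Omega\eta\,\sigma\cdot F,\qquad\|F\|^2\le\frac{\|\phi\|^2}{\lambda^1(D)} .
\end{equation}
The map $\phi\mapsto F$ is compact into $L^2(D)$ and bounded into $H^1(D')$. In particular, the functions $|F|^2$ with $\|\phi\|\le1$ are equi-integrable. By (a), uniformly in $\tilde\theta$,
\[
\int_\Omega\tilde\rho|F|^2\le\Big(\frac{\bar\rho}{\lambda^1(D)}+o(1)\Big)\|\phi\|^2,\qquad\int_\Omega|\eta||F|^2=o(1)\|\phi\|^2 .
\]
So the first integral in \eqref{split} is at most $(\bar\rho/\lambda^1(D)+o(1))^{1/2}E^{1/2}\|\phi\|$. By (b), the part of the second integral outside the shells is $o(1)I^{1/2}\|\phi\|$.

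Consider a shell $Z$, and let $A=\sup_{Z\cap\Omega}|\sigma|$. Along a ray, (c) gives $|\partial_rh|\ge2A|\sigma|/(C\ell)$. Hence $\int_{\{|h|<t\}}|\sigma|\,dr\le2C\ell t/A$ for all $t>0$. Since $|\eta|\le d$,
\[
\int|\eta||\sigma|\,dr\le\frac{2Cd\ell t}A+\frac At\int|\eta||h|\,dr .
\]
Optimizing in $t$ bounds the left-hand side by $(8Cd\ell\int|\eta||h|\,dr)^{1/2}$. On the whole radial segment of $Z$ we also have $\ell\sup|F|^2\le2\int(|F|^2+\ell^2|DF|^2)\,dr$. The weight $r^{N-1}$ varies by a bounded factor in $Z$. Integrating over the directions, we get
\[
\int_{Z\cap\Omega}|\eta||\sigma||F|\le C'I^{1/2}\Big(d\int_Z\big(|F|^2+\ell^2|DF|^2\big)\Big)^{1/2}=o(1)\,I^{1/2}\|\phi\|,
\]
because $d\ell\to0$ implies that, along subsequences, $d\to0$ or $\ell\to0$.

Now \eqref{split} and the Cauchy--Schwarz inequality give
\[
\lambda\|\phi\|^2\le\Big(\frac{\lambda_0(D)}{\lambda^1(D)}+o(1)\Big)(E+I).
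\]
By \eqref{id}, $(\lambda(\tilde\theta)-\lambda)\|v\|^2\ge c(E+I)$ for large $n$, with $c>0$. Finally $I>0$ unless $\tilde\theta=\theta$.
\end{proof}

\subsection{The shell}

\begin{proof}[Proof of Theorem \ref{th:exshell}]
Take radial minimizers $\theta_n$, where either $m_n\to0$, or $\eps_n\to0$ and $m_n\to m\notin\{0,m_*\}$. It suffices to check the hypotheses of Proposition \ref{prop:suff} along a subsequence, with $D=D'=\Omega_n=\Omega$ and $\bar\rho=1$. The competitors in the proof of Lemma \ref{lem:conv} are radial, so $\lambda_n\to\lambda_0$ and (a) holds. Moreover $s_n\to u_0'$ in $C^1([R_1,R_2])$. As $\mu_n\le\max|s_n|$, we may assume that $\mu_n\to\mu$, and then $|\{|\nabla u_0|<\mu\}|=\lim m_n$.

If $m_n\to0$, then $\mu=0$. The only zero of $u_0'$ is simple, so $|s_n|\ge c|r-r_{0,n}|$ with $c>0$ independent of $n$. The shell $Z=\{|r-r_{0,n}|<2\mu_n/c\}$ satisfies (b) and (c), and its width tends to zero.

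In the other case $\mu\notin\{0,\mu_*\}$. By \eqref{crit}, the first critical point of $u_0'$ is a nondegenerate minimum. Any later critical point would be one too, so there is no other. Hence $|u_0'|=\mu$ at no more than three radii, and $u_0''\neq0$ at each of them. Shells of small fixed width around these radii (one-sided at $R_1$ and $R_2$) satisfy (b) and (c), and $d_n\to0$.
\end{proof}

\subsection{Perforated domains}

We first choose the interface, and then let the equation determine the hole. Let $G(r)=\int_1^rt^{1-N}dt$. For a small function $f$ on $\Sp$, put $\omega_f=\{ry\,;\,y\in\Sp,\ 0\le r<1+f(y)\}$, with outer normal $\nu$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:bern}
Let $D$ be as in Theorem \ref{th:hole} and let $\tau>0$. For each small $\delta>0$ there are a point $p$ in a fixed compact subset of $D$, a function $f$, numbers $k,q>0$, and a positive $H^1$ function $U$ on $D_\delta\setminus\overline{\omega_f}$, where $D_\delta=(D-p)/\delta$, such that
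\[
\Delta U+\delta^2kU=0,\qquad U=0\ \text{ on }\partial D_\delta,\qquad U=\tau\ \text{ and }\ \partial_\nu U=q\ \text{ on }\partial\omega_f .
\]
We have $|\nabla U|\le3/4$ for $|z|\ge2$. As $\delta\to0$, $k\to\lambda_0(D)$, $q\to1$, and $U-\tau-G(|z|)\to0$ in $C^2(\overline{\Ba_3}\setminus\omega_f)$. Finally, $f$ extends holomorphically to a complex neighborhood of $\Sp$ which depends only on $N$, and tends to zero uniformly there.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:hole}]
With the data of Lemma \ref{lem:bern}, consider the Cauchy problem
\[
\Delta\hat U+\beta\delta^2k\,\hat U=0,\qquad\hat U=\tau\ \text{ and }\ \partial_\nu\hat U=\beta q\ \text{ on }\partial\omega_f .
\]
In the variables $(r,y)$ given by $z=r(1+f(y))y$, its coefficients and data are holomorphic in a fixed complex neighborhood of $\{r=1\}$. They converge there to the coefficients of $\Delta$ and to the data $(\tau,\beta)$. In the linear Cauchy--Kovalevskaya theorem, the domain of existence depends only on this neighborhood and on bounds for the coefficients, and the solution is bounded in terms of the data. By Montel's theorem and uniqueness, there is $a\in(0,1/4)$, depending only on $N$, such that
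\[
\hat U\to\tau+\beta G(|z|)\quad\text{in }C^2(\{1-2a\le|z|\le1+2a\}).
\]
We choose $\tau=-\beta G(1-a)>0$. For small $\delta$, the set $\{\hat U=0\}$ is an analytic radial graph close to $\{|z|=1-a\}$. It bounds a compact set $\hat K\subset\omega_f$, and $\hat U>0$ in $\omega_f\setminus\hat K$. We put
\[
K=p+\delta\hat K,\qquad\Omega=D\setminus K,\qquad B=D\setminus(p+\delta\overline{\omega_f}),\qquad m=|B| .
\]
Return to the variable $x=p+\delta z$. The function equal to $U$ in $B$ and to $\hat U$ in $\Omega\setminus B$ is a positive solution of \eqref{evp} with $\lambda=\beta k$. It is therefore the first eigenfunction.

Up to a constant factor, its flux is $\beta\nabla U$ in $B$ and $\nabla\hat U$ in $\Omega\setminus B$. The modulus of this flux is continuous and equals $\mu=\beta q$ on $\partial\omega_f$. For $|z|\le2$ it converges to $\beta|z|^{1-N}$ in $C^1$ on each side of $\partial\omega_f$. For $|z|\ge2$ it is at most $3\beta/4$. So $\chi_B$ is stationary, and (b) and (c) of Proposition \ref{prop:suff} hold with $Z=\{\delta/2<|x-p|<2\delta\}$. Since $|\Omega|-m\to0$, (a) holds with $\bar\rho=1/\beta$. Hence $B$ is the unique optimal set for small $\delta$.
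\end{proof}

We do not know whether, at a fixed contrast, a non-radial domain can have optimal sets for infinitely many volumes.

\section{Appendix}

We prove Lemma \ref{lem:bern} by a Lyapunov--Schmidt reduction. The scheme is that of Sicbaldi \cite{Si} for extremal domains of large volume, which correspond to $\tau=0$; see also \cite{FR} on small solutions of Bernoulli's problem. We need $\tau>0$, no nondegeneracy assumption, and uniform analyticity. The last point is obtained by the parameter trick (see \cite{An}).

Here $(\lambda_0,u_0)$ refers to $D$. We fix $\gamma\in(0,1)$ and put $X=C^{2,\gamma}(\Sp)$, $Y=C^{1,\gamma}(\Sp)$ and $U_0=\tau+G(|z|)$. All limits are uniform for $p$ in the compact set $\mathcal K=\{u_0\ge\frac12\max u_0\}$.

\begin{proof}[Proof of Lemma \ref{lem:bern}]
\leavevmode
\step1 We introduce an auxiliary eigenvalue. For $p\in\mathcal K$ and small $f\in X$, let $\omega=p+\delta\omega_f$, $b=\delta^{N-2}|\Sp|/\tau$ and
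\[
k=\min\Big\{\int_D|\nabla u|^2+bc^2\ ;\ c\in\R,\ u\in H^1_0(D),\ u=c\text{ on }\omega,\ \int_Du^2=1\Big\}.
\]
We have $\lambda_0\le k\le\lambda_0(D\setminus\overline\omega)$, and points have zero capacity. So, as $\delta\to0$, $k\to\lambda_0$ and the nonnegative minimizer $u$ tends to $u_0$ in $H^1_0(D)$. The next eigenvalue is at least $\lambda^1$, so $k$ is simple. Outside $\overline\omega$ we have $u>0$ and $-\Delta u=ku$, and
\begin{equation}\label{flux0}
\int_{\partial\omega}\partial_\nu u=(b-k|\omega|)\,c .
\end{equation}
Hopf's lemma then gives $c>0$, and therefore $k<\lambda_0(D\setminus\overline\omega)$. We set $U(z)=\tau u(p+\delta z)/c$ and $g(y)=U(3y)$. By \eqref{flux0},
\begin{equation}\label{flux1}
\int_{\partial\Ba_2}\partial_rU=|\Sp|-\delta^2k\int_{\Ba_2}U .
\end{equation}

For fixed $\delta$, transport the problem to a fixed $\omega$ by diffeomorphisms which are translations near $\{|x-p|=3\delta\}$. The perturbation theory of simple eigenvalues shows that $k$ and $g\in X$ are $C^1$ functions of $(p,f)$. Along a deformation field $V$ with compact support in $D$,
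\begin{equation}\label{had}
k'=\int_D\Big[(|\nabla u|^2-ku^2)\dive V-2\nabla u\cdot DV\nabla u\Big]=\int_{\partial\omega}|\nabla u|^2\,V\cdot\nu .
\end{equation}
The first expression shows that $D_fk$ is bounded independently of $\delta$.

\step2 We define a local map. Let $g_0=\tau+G(3)$. For $(f,\kappa,g)$ near $(0,0,g_0)$ in $X\times\R\times X$, solve
\[
\Delta W+\kappa W=0\ \text{ in }\Ba_3\setminus\overline{\omega_f},\qquad W=\tau\ \text{ on }\partial\omega_f,\qquad W(3y)=g(y),
\]
and let $\mathcal N(f,\kappa,g)(y)=|\nabla W|^2((1+f(y))y)$. We pull the problem back to $\{1<|z|<3\}$ by a diffeomorphism which is affine in $f$. Schauder theory then shows that $W\in C^{2,\gamma}$ and $\mathcal N\in Y$ are real analytic functions of $(f,\kappa,g)$. The map $\mathcal N$ commutes with rotations.

At the base point $W=U_0$ and $\mathcal N=1$. The derivative in the direction $(h,0,\dot g)$ is
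\begin{equation}\label{lin}
2\big(\partial_rW'|_{r=1}-(N-1)h\big),\qquad\text{where }\ \Delta W'=0,\quad W'(y)=-h(y),\quad W'(3y)=\dot g(y).
\end{equation}
So $D_f\mathcal N$ multiplies spherical harmonics of degree $l$ by $2(e_l-N+1)$, where $e_0=1/G(3)<N-1$ and
\[
e_l=\frac{(l+N-2)\,3^{2l+N-2}+l}{3^{2l+N-2}-1}>N-1\qquad(l\ge1).
\]
Thus $D_f\mathcal N$ is injective. Inverting it amounts to solving a Robin--Dirichlet problem for $W'$. By the Fredholm alternative, it is an isomorphism from $X$ onto $Y$.

\step3 We pass to the limit $(\delta,f)\to0$. For $h\in C(\Sp)$, let $\mathcal Eh$ be the harmonic extension to $\{|z|>1\}$ which keeps constants and multiplies harmonics of degree $l\ge1$ by $r^{2-N-l}$. We use the following fact about sequences.

\emph{Let $Z\ge0$ be continuous on $D_\delta\setminus\omega_f$, with $\Delta Z+\delta^2kZ\to0$ uniformly on bounded sets. Assume that $Z((1+f(y))y)\to h(y)$ uniformly, and that}
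\[
\int_{\partial\Ba_2}\partial_rZ=A|\Sp|+o\Big(1+\sup_{\Ba_2\setminus\omega_f}Z\Big).
\]
\emph{Then $Z$ is bounded on bounded sets and tends to $\mathcal Eh+AG$ locally uniformly in $\{|z|>1\}$.}

Indeed, let $M=1+Z(3e_1)$, and assume that $1/M\to\vartheta\in[0,1]$. By Harnack's inequality and the maximum principle, $Z/M$ is bounded on bounded sets. By interior estimates and barriers at $\partial\omega_f$, a subsequence converges to a nonnegative harmonic function in $\{|z|>1\}$, with boundary values $\vartheta h$ and flux $\vartheta A|\Sp|$. Its spherical mean is $O(\log r)$. By positivity its other spherical harmonic coefficients are $O(\log r)$ too, so they contain no growing term. The limit is therefore $\vartheta(\mathcal Eh+AG)$. Its value at $3e_1$ is $1-\vartheta$, so $\vartheta\ne0$. This proves the fact.

With $Z=U$ and \eqref{flux1}, we get $U\to U_0$. So $g\to g_0$ in $X$. By Step 2, $U-U_0\to0$ in $C^2(\overline{\Ba_3}\setminus\omega_f)$.

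Next, let $U'$ and $k'$ be the derivatives with respect to $f$ in a direction $h$ with $\|h\|_X=1$. Then
\[
-\Delta U'-\delta^2kU'=\delta^2k'U,\qquad U'=-h\,\partial_rU\ \text{ on }\partial\omega_f,\qquad U'=0\ \text{ on }\partial D_\delta .
\]
Changing the sign of $h$, we may assume $k'\ge0$. Since $k<\lambda_0(D\setminus\overline\omega)$, the maximum principle gives $Z=U'+2U/\tau\ge0$. Any sequence of directions $h$ has a uniformly convergent subsequence, and differentiating \eqref{flux1} gives the flux hypothesis with $A=2/\tau$. Hence $U'+\mathcal Eh\to0$, together with its derivatives, near $\{|z|=3\}$. In other words, $D_fg$ converges in operator norm on $X$ to the compact operator $h\mapsto-(\mathcal Eh)(3\,\cdot)$.

Put $\mathcal F(p,f)=\mathcal N(f,\delta^2k,g)$. We have shown that $\mathcal F(p,0)\to1$ and that $D_f\mathcal F$ converges in norm to a compact perturbation $\mathcal L$ of $D_f\mathcal N$. By \eqref{lin}, $\mathcal L$ multiplies constants by $-2(N-1)$ and harmonics of degree $l\ge1$ by $2(l-1)$.

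\step4 We solve the problem up to translations. For the unknown $(f,Q,\xi)\in X\times\R\times\R^N$, consider the system
\begin{equation}\label{LS}
\mathcal F(p,f)=Q+\xi\cdot(1+f)y,\qquad|\omega_f|=|\Ba_1|,\qquad\int_{\omega_f}z\,dz=0 .
\end{equation}
As $(\delta,f,\xi)\to0$, its linearization converges in norm to
\[
(h,\dot Q,\dot\xi)\mapsto\Big(\mathcal Lh-\dot Q-\dot\xi\cdot y,\ \int_\Sp h,\ \int_\Sp hy\Big).
\]
This operator is Fredholm of index zero and injective, hence invertible. The contraction principle gives, for small $\delta$, a solution of \eqref{LS} which is $C^1$ in $p$ and tends to $(0,1,0)$. We put $q=\sqrt Q$.

\step5 We choose $p$. Since $\partial_\nu u>0$ on $\partial\omega$, we have $-\Delta u\le ku$ in $D$. So $u$ is bounded independently of $\delta$. Green's formula and \eqref{flux0} give
\[
(k-\lambda_0)\int_Duu_0=\int_{\partial\omega}u_0\,\partial_\nu u+kc\int_\omega u_0=bc\,\big(u_0(p)+O(\delta)\big).
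\]
Let $\bar u(r)$ be the mean of $u$ on $\{|x-p|=r\}$, and fix a small $\varrho>0$. By \eqref{flux0}, $\bar u'(r)=(c/\tau)\delta^{N-2}r^{1-N}+O(r)$ for $2\delta\le r\le\varrho$. By Step 3, $\bar u(2\delta)=(c/\tau)(\tau+G(2)+o(1))$. Thus
\[
\frac c\tau\big(\tau+G(\varrho/\delta)+o(1)\big)=\bar u(\varrho)+O(\varrho^2)=u_0(p)+O(\varrho)+o(1).
\]
Now $G(\varrho/\delta)/G(1/\delta)\to1$, and $\varrho$ is arbitrary. We conclude that
\begin{equation}\label{asym}
c=\frac{\tau\,(u_0(p)+o(1))}{\tau+G(1/\delta)},\qquad k-\lambda_0=\frac{b\tau}{\tau+G(1/\delta)}\big(u_0(p)^2+o(1)\big).
\end{equation}
Along the solutions of \eqref{LS}, the function $p\mapsto k$ therefore attains its maximum at an interior point of $\mathcal K$. We take this point. The set $\omega$ has fixed volume and barycenter $p$. So the velocity $V_i$ of $\partial\omega$ with respect to $p_i$ satisfies
\[
\int_{\partial\omega}V_i\cdot\nu=0,\qquad\int_{\partial\omega}(x-p)\,V_i\cdot\nu=|\omega|\,e_i .
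\]
On $\partial\omega$, $|\nabla u|^2$ is a positive multiple of $Q+\xi\cdot(x-p)/\delta$. By \eqref{had}, the condition $\partial_{p_i}k=0$ gives $\xi_i=0$. Hence $\partial_\nu U=q$ on $\partial\omega_f$.

\step6 We bound the gradient. Since $-\Delta u\le C$ in $D$, the exterior ball condition gives $u\le C\dist(\cdot,\partial D)$. By interior estimates, $|\nabla u|\le C_\varrho$ for $|x-p|\ge\varrho$. In that region $|\nabla U|=(\tau\delta/c)|\nabla u|\to0$, by \eqref{asym}. On $\{|z|=2\}$ we have $|\nabla U|\to2^{1-N}\le1/2$.

Choose $\varrho$ so that $\cos(\sqrt k\,\varrho)>3/4$, with $\sqrt k\,\varrho<\pi/2$. In $\{2\le|z|\le\varrho/\delta\}$, compare each directional derivative of $U$ with the positive solution $\cos(\delta\sqrt k\,z_1)$ of the same equation. This gives $|\nabla U|\le\frac43(\frac12+o(1))\le\frac34$.

\step7 We prove the analyticity of $f$. By Step 2 and the analytic implicit function theorem, near the base point the equation $\mathcal N(f,\kappa,g)=Q$ is equivalent to $f=\mathcal S(\kappa,g,Q)$. Here $\mathcal S$ extends holomorphically to a complex neighborhood of $(0,g_0,1)$, and $\mathcal S(0,g_0,1)=0$. As $\mathcal N$ commutes with rotations, our solution satisfies
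\[
f(Re_1)=\mathcal S(\delta^2k,\,g\circ R,\,Q)(e_1),\qquad R\in SO(N).
\]
The function $U(z)e^{\delta\sqrt k\,t}$ is harmonic in $(z,t)$ and tends to $U_0$ uniformly on $\{2\le|z|\le4,\ |t|\le1\}$. So $U$ extends holomorphically to a complex neighborhood of $\{|z|=3\}$ depending only on $N$, and it converges to $U_0$ there. Hence $R\mapsto g\circ R$ extends holomorphically, with values in the complexification of $X$, to a neighborhood of $SO(N)$ in $SO(N,\mathbb C)$ depending only on $N$. It tends uniformly to $g_0$ on that neighborhood.

For small $\delta$, the function $R\mapsto f(Re_1)$ therefore extends to the same neighborhood and tends to zero uniformly. Composing with finitely many local analytic sections of $R\mapsto Re_1$ completes the proof.
\end{proof}

\end{document}
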